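# Nearly Tight Round–Bandwidth Trade-offs for Distributed Nonconvex Optimization with Smoothness of Order $p\ge4$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds are needed to find an $\epsilon$-stationary point of an average of local functions on $\mathbb R^d$. The average has a Lipschitz $p$-th derivative, each client sends $B$ bits per round, and computation is not charged. Let $c_q=\max\{1,d^q/B\}$. For every fixed $p\ge4$, with unit initial gap and Lipschitz constant, the optimal number of rounds is

$$\tilde\Theta\Big(c_p+(c_1c_2\cdots c_p)^{1/p}\,\epsilon^{-(p+1)/p}\Big).$$

For messages of the size of a gradient, this is $\tilde\Theta(d^{p-1}+d^{(p-1)/2}\epsilon^{-(p+1)/p})$. The lower bound holds for all randomized protocols, whatever the clients compute and send, already with two clients. It needs $d$ to be at least polylogarithmic in the other parameters, and it allows the derivatives at the initial point to be quasi-polynomially large. Under the same conditions we determine, up to polylogarithmic factors, the total number of bits for $n$ clients and the running time on every bounded-degree network. The results extend to $p=2,3$ if the objective may contain a publicly known quartic regularizer.

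## 1 Introduction

We consider the distributed optimization problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only the $i$-th client knows $f_i$ and the clients communicate with a server. Suppose that $\nabla^pf$ is $L$-Lipschitz and the initial gap is at most $\Delta$. Cubic Newton and tensor methods find a point with $\|\nabla f(x)\|\le\epsilon$ in $O(N)$ iterations [2, 3], where

$$N=\Delta L^{1/p}\epsilon^{-(p+1)/p}.$$

Each iteration, however, makes every client send about $d^p$ numbers.

For $p=2$, Liu, Chen, Luo and Lui [1] showed that the exponent of $\epsilon$ survives with messages of $O(d)$ numbers. Their method, C2EDEN, sends one column of a stale Hessian per round and needs $O(d+\sqrt d\,N)$ rounds. It assumes Lipschitz continuity only for the global Hessian. This raises the question of how much of a high-order convergence rate any protocol can retain with short messages. Three lines of work bear on it.

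- **Reusing derivatives.** Lazy Hessians [5] can be accelerated, which improves $\sqrt d$ to $d^{1/3}$ [6, 7]. For general $p$, Doikov and Grapiglia [8] need $O(d^{1/p}N)$ derivatives of order $p-1$. Kabgani [9] gives a multi-rate method for an oracle of order $p-2$.
- **Oracle lower bounds.** Derivative methods need $\Omega(N)$ queries in high dimension [4], and sharper bounds hold for gradient methods [10, 11]. These bounds do not cover general protocols, because a client knows its whole function and may send any function of it.
- **Communication lower bounds.** Bounds for unrestricted messages are known for convex problems [12–15], local search on graphs [16] and Nash equilibria [17]. They do not address the smoothness classes considered here.

**Table 1.** The term proportional to $N$ in the number of rounds. Message sizes ignore logarithms, and an oracle call counts as one round.

| Result | Order | Message size | Rounds | Lower bound applies to |
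|---|---|---|---|---|
| Tensor methods [2, 3] | $p$ | $d^p$ | $O(N)$ | – |
| C2EDEN [1] | $2$ | $d$ | $O(d^{1/2}N)$ | – |
| Accelerated lazy methods [6, 7] | $2$ | $d$ | $\tilde O(d^{1/3}N)$ | – |
| Lazy tensor method [8] | $p$ | $d^{p-1}$ | $O(d^{1/p}N)$ | – |
| Carmon et al. [4], large $d$ | $p$ | – | $\Omega(N)$ | derivative oracles |
| Wu et al. [10], $\log N\lesssim d\le N^{3/2}$ | $2$ | $d$ | $\Omega(d^{1/3}N)$ | gradient oracles |
| **Theorems 3.2 and 3.11** | $p\ge4$ | any $B$ | $\tilde\Theta((c_1\cdots c_p)^{1/p}N)$ | **all protocols** |

We answer the question for $p\ge4$, up to polylogarithmic factors. The lower bounds below need $d$ at least polylogarithmic and allow quasi-polynomially large derivatives at the initial point.

- A deterministic method uses $\tilde O(c_p+(c_1\cdots c_p)^{1/p}N)$ rounds for every $p\ge2$ and every bandwidth $B$. We do not charge the server's computation.
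- For $p\ge4$, no randomized protocol does better. This is the main result.
- For $p\ge4$, the total communication is $\tilde\Theta(n(d^p+d^{(p+1)/2}N))$ bits, even with partial participation and unlimited interaction. We also determine the running time on bounded-degree networks. The decentralized setting was raised as a future direction in [1].
- If a public quartic regularizer is allowed, the same bounds hold for $p=2,3$. For that class the rate $d+\sqrt d\,N$ of C2EDEN is optimal.

Several ideas come from earlier work. The method carries the lazy and multi-rate updates of [1, 5, 8, 9] to all orders. The lower bound uses the lifting theorem of [18]. Combining lifting with error-correcting codes for a continuous problem follows [17]. A tree of tasks in which lucky discoveries are charged by their size also appears in [10], and turning a verifiable computation into a potential is in the spirit of [19]. Writing a circuit as a quartic sum of squares is classical [20]. Our task is to combine these ideas without creating spurious stationary points and without losing a power of $d$.

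**Paper Organization.** Section 2 gives the model. Section 3 presents the method, its convergence analysis, the lower bound and two consequences. Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of multilinear forms. The entrywise product is $\odot$, and the Jacobian of a map $X$ is $\partial X$. The integer $p\ge2$ is fixed, and constants may depend on it.

**Assumption 2.1.** Each $f_i$ is $p$ times continuously differentiable, and $\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|$ for all $x,y$.

As in [1], the Lipschitz condition concerns only the global function.

**Assumption 2.2.** At the initial point, $f(x_0)-\inf f\le\Delta$ and $\|\nabla^qf(x_0)\|\le\Gamma\epsilon(L/\epsilon)^{(q-1)/p}$ for $1\le q\le p$, where $\Gamma\ge2$.

The bound $\Gamma$ is needed because messages are finite, and it enters the upper bound only through $\log\Gamma$. Both $N$ and $\Gamma$ are invariant under rescaling of $f$ and $x$. We assume $N\ge1$ and $n\ge2$.

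**Definition 2.3.** A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. It is $(\epsilon,\epsilon')$-second-order stationary if also $\nabla^2f(x)\succeq-\epsilon'I$.

**Definition 2.4.** In each round of a protocol with bandwidth $B$, the server sends arbitrary messages and each client replies with $B$ bits. A reply may depend in any way on the client's function, the messages it has received and shared randomness. After the last round the server outputs a point. For every input satisfying the two assumptions, this point must be $\epsilon$-stationary with probability at least $2/3$.

We put

$$c_q=\max\{1,d^q/B\},\qquad \bar c=(c_1\cdots c_p)^{1/p},\qquad \Lambda=\log_2(4ndBN).$$

The letter $P$ denotes a quantity of the form $\Lambda^{O(1)}$, which may change from line to line. A quantity is *moderate* if it is at most $2^P$. Tildes hide powers of $\Lambda$ and $\log\Gamma$.

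We use the round-preserving lifting theorem for the inner product gadget.

**Lemma 2.5 ([18, Theorem 5.1]).** Take any string of $n'$ bits, and let $\kappa\ge C\log n'$ for a large constant $C$. Split each bit into a uniformly random pair of $\kappa$-bit strings having that inner product modulo 2, and give one string of each pair to each of two parties. For every public-coin protocol with $R'$ messages and $B'$ bits in total, there is a randomized algorithm that samples its transcript up to total variation $2^{-\Omega(\kappa)}$. It reads $O(B'/\kappa+1)$ bits of the string in $R'$ rounds of parallel queries.

The cited theorem assumes $B'\le2\kappa n'$. Otherwise the algorithm can read the whole string.

## 3 Algorithm and Main Results

We first present the LAzy Distributed DERivative (LADDER) method and its analysis. We then prove the matching lower bound.

### 3.1 The LADDER Method

Rescale so that $L=\epsilon=1$, $\Delta=N$ and $x_0=0$. The server keeps a polynomial model $\mathcal M$ of degree $p$ and refreshes its $q$-th derivative every $\nu_q$ steps. Here $\nu_q$ is the largest power of two not exceeding $c_q/c_1$. The step radius $\delta$ is defined by

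$$(2\delta)^p\,\nu_1\cdots\nu_p=1/8,$$

so that $1/\delta=O(\bar c/c_1)$.

**Algorithm 1 (LADDER).** Set $\mathcal M=0$. For $t=0,1,\dots$:

1. *Server:* broadcast $x_t$, rounded.
2. For every $q\le p$ such that $\nu_q$ divides $t$:
   - *$i$-th client:* send $\nabla^qf_i$ at the received point, rounded.
   - *Server:* form the average $H_q$, and add $\frac1{q!}\big(H_q-\nabla^q\mathcal M(x_t)\big)[\,\cdot-x_t]^q$ to $\mathcal M$.
3. *Server:* let $x_{t+1}$ minimize $\mathcal M(y)+\frac1{4\delta}\|y-x_t\|^2$ over $\|y-x_t\|\le\delta$.
4. *Server:* if $\|x_{t+1}-x_t\|<\delta$, output $x_{t+1}$.

We round so that $\|H_q-\nabla^qf(x_t)\|\le1/16$ whenever $\|x_t\|\le8N$. Near this ball, Taylor's formula bounds the derivatives of $f$ by $O(\Gamma N^p)$. Hence $O(\log(dN\Gamma))$ bits per coordinate of $x_t$ cause an error of at most $1/32$. The clients round their entries to multiples of $d^{-p/2}/16$, which adds at most $1/32$.

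The local entries may be arbitrarily large, but their average is bounded. The clients therefore send the rounded integers modulo a number larger than the range of their sum, as in [21]. Each entry takes $O(\log(ndN\Gamma))$ bits.

### 3.2 Convergence Analysis

Let $E_q=\prod_{i=q}^p(2\nu_i\delta)$ and $E_{p+1}=1$. The factors are nondecreasing and their product is $E_1=1/8$, so every $E_q\ge1/8$.

**Lemma 3.1.** Suppose $x_0,\dots,x_t$ have norm at most $8N$. Let $t_q=\nu_q\lfloor t/\nu_q\rfloor$, and let $\mathcal B_q$ be the ball of radius $\nu_q\delta$ around $x_{t_q}$. After the updates of step $t$, we have $\|\nabla^q(f-\mathcal M)\|\le E_q$ on $\mathcal B_q$ for $1\le q\le p$.

*Proof.* An update of order $q'$ changes no derivative of higher order. At its own base point it changes only the derivative of order $q'$. No update of order at least $q$ has occurred after step $t_q$. Therefore

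$$\|\nabla^q(f-\mathcal M)(x_{t_q})\|\le1/16\le E_q/2.$$

Since $t_q-t_{q+1}\le\nu_{q+1}-\nu_q$, we have $\mathcal B_q\subseteq\mathcal B_{q+1}$. By downward induction, starting from Assumption 2.1, the map $\nabla^q(f-\mathcal M)$ is $E_{q+1}$-Lipschitz on $\mathcal B_q$. Its norm there is at most $E_q/2+\nu_q\delta E_{q+1}=E_q$. ∎

**Theorem 3.2.** Let $p\ge2$. Under Assumptions 2.1 and 2.2, LADDER finds an $\big(\epsilon,\,O((\bar c/c_1)L^{1/p}\epsilon^{(p-1)/p})\big)$-second-order stationary point in

$$O\big((c_p+\bar cN)\log(ndN\Gamma)\big)$$

rounds of bandwidth $B$.

*Proof.* If step $t$ has length $\delta$, the model decreases by at least $\delta/4$. By Lemma 3.1 with $q=1$, the function $f$ decreases by at least $\delta/8$. By induction there are at most $8N/\delta$ such steps, and the iterates they produce have norm at most $8N$.

In the last step the minimizer is interior. There $\|\nabla\mathcal M\|\le1/2$ and $\nabla^2\mathcal M\succeq-I/(2\delta)$. Since $E_1=1/8$ and $E_2=1/(16\delta)$, we get $\|\nabla f\|\le1$ and $\nabla^2f\succeq-I/\delta$.

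Order $q$ is sent at most $1+8N/(\delta\nu_q)$ times, each time in $O(c_q\log(ndN\Gamma))$ rounds. Summing over $q$ proves the bound. ∎

For $p=2$ and $B=d$, this is the guarantee of C2EDEN up to the word length.

### 3.3 Lower Bound Analysis

We define a search problem that needs many rounds or many probes, and encode it in a potential whose stationary points all solve it. We then store its input in the $p$-th derivatives of two local functions. Finally, a quartic polynomial carries out the computation that reads this input. A quartic does not affect Assumption 2.1 when $p\ge4$.

Throughout, $W=2^w\ge2$, $M=2^J\ge2$ and $k\le d$ are powers of two. We assume that $m=w+J=O(\Lambda)$, that $WM\ge k^{p-1}$, and that $k$ exceeds a sufficiently large power of $\Lambda$. Bits are written as $\pm1$.

#### 3.3.1 The Search Problem

Take a complete binary tree with $M$ leaves, and write $v0,v1$ for the children of $v$. A node $v$ of height $j$ has a table with cells indexed by $\{\pm1\}^{w+j}$. A *task* is a pair $\tau=(v,a)$, where $a\in\{\pm1\}^w$ is its *name*. An instance is drawn by the following independent choices.

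- Each inner node $v$ gets a uniform permutation $\pi_v$ of the names. The children of $\tau=(v,a)$ are $\tau0=(v0,a)$ and $\tau1=(v1,\pi_v(a))$.
- The $W$ tasks at an inner node get uniformly random distinct *locations* $s_\tau$ in its table. At a leaf, the location of a task is its name.
- Each right child $\tau1$ gets a uniform *share* $\sigma_{\tau1}$ of the same length as $s_\tau$. We set $\sigma_{\tau0}=s_\tau\odot\sigma_{\tau1}$.

Cell $s_\tau$ holds the *record* of $\tau$. It consists of a flag $+1$, the name of $\tau$, its share and, if $\tau$ is a left child, the name of its sibling. Records are padded to $4m$ bits, and all other cells are filled with $-1$.

Let $\star$ be the root task with the all-ones name. This task and its descendants are *relevant*. The goal is to probe cell $s_\star$ of the root table.

**Lemma 3.3.** If an algorithm makes at most $K$ probes in $R$ rounds and succeeds with probability at least $1/2$, then

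$$K\ge M/18\qquad\text{and}\qquad R+56JK/W\ge M.$$

*Proof.* Fix the algorithm's coins. A task is *opened* when its cell is first probed. Let $K_v$ count the probes at $v$, and let $K_v'$ count the tasks opened at $v$. An inner task is *lucky* if it is opened although its children were not both opened in earlier rounds.

*Lucky tasks.* Fix an inner task $\tau$ at a node $v$ of height $j$. Condition on everything except $s_\tau$ and the shares of its children. Then $s_\tau$ is uniform on at least $W2^j/2$ cells and is independent of either share alone. Until both children are opened, unsuccessful probes only exclude cells. So each of the first $W2^j/4$ probes at $v$ makes $\tau$ lucky with conditional probability at most $4/(W2^j)$. Markov's inequality bounds the probability of any further probes, and we obtain

$$\Pr[\tau\text{ is lucky}]\le\frac{8\,\mathbb EK_v}{W2^j}.\tag{2}$$

This also holds conditionally on the permutations.

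Every leaf task below an opened task is itself opened or lies below a lucky task. Tasks of equal height have disjoint descendants. Hence (2) gives, for each $j$,

$$\mathbb E\sum_{v\text{ of height }j}2^jK_v'\le K+8K.\tag{3}$$

The case $j=J$ is the first claim.

*Premature leaves.* Let $\tau=(v,a)$ be a relevant inner task. A relevant leaf task below $\tau1$ is *$v$-premature* if it is opened although $\tau0$ was not opened in an earlier round.

Condition on all locations, all shares of right children and all permutations except $\pi_v$. A value $\pi_v(a')$ then affects only the record of $(v0,a')$. While $\tau0$ is unopened and at most $W/2$ tasks at $v0$ are opened, $\pi_v(a)$ is uniform on at least $W/2$ values. The relevant name at a leaf $v'$ below $v1$ is a fixed bijective function of $\pi_v(a)$. So that leaf task is $v$-premature with probability at most $\frac2W\mathbb E(K_{v'}+K'_{v0})$.

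By (3), the expected number of premature leaf tasks is at most $20JK/W$. By (2), the expected number of relevant leaf tasks below lucky tasks is at most $8K/W$.

*Counting rounds.* Suppose $\star$ is opened, and consider the relevant leaf tasks of neither kind. Each is opened before all of its ancestors. If two of them have lowest common ancestor $\tau$, the left one is opened no later than $\tau0$, and the right one strictly later. So there are at most $R$ of them. It follows that $(M-R)/2\le28JK/W$. ∎

#### 3.3.2 The Potential

We use the $C^1$ step function

$$S(t)=2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2,$$

which rises from $0$ to $1$ on $[0,1]$. Put $\theta=1/20$, $S_i(r)=S(r/\theta-i)$ and $U_j(r)=2^jS(r/(32m))$.

The variable $z$ consists of *registers*. Level $j\in\{0,\dots,J-1\}$ has two location registers $z_{j,0},z_{j,1}\in\mathbb R^{w+j}$ and a selector $z_{j,*}\in\mathbb R^{1+w}$. Level $J$ has only $z_{J,0}\in\mathbb R^m$. For a relevant task $\tau$ with height $j$, name $a$ and side $\iota\in\{0,1\}$, put

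$$r_\tau=\|z_{j,\iota}-s_\tau\|^2,\qquad r^*_\tau=\|z_{j,*}-(2\iota-1,a)\|^2.$$

The root has side $0$ and no $r^*$. Define a smooth conditional by

$$\mathrm{If}_j(r;F,F')=2^jS\big(r/(3\theta)\big)+S_1(r)\,(F+\overline{F'})+(1-S_1(r))\,F'.$$

A bar denotes the constant upper bound given by $\overline{U_j}=2^j$ and $\overline{\mathrm{If}_j(r;F,F')}=2^j+\overline F+\overline{F'}$. The conditional is nondecreasing in each of its three arguments. Its derivative in $r$ is at least $2^j$ on $[\theta,2\theta]$.

For relevant tasks $\tau$ of height $j$, define

$$
\begin{aligned}
\Psi_\tau&=U_0(r_\tau)&&(j=0),\\
\Psi_\tau&=\mathrm{If}_{j-1}\Big(r_{\tau0};\ \Theta_{\tau0},\ \mathrm{If}_{j-1}\big(r_{\tau1};\ \Theta_{\tau1},\ U_j(r_\tau)\big)\Big)&&(j>0),\\
\Theta_\tau&=\mathrm{If}_j\big(r_\tau^*;\ U_j(r_\tau^*),\ \Psi_\tau\big)&&(j<J).
\end{aligned}\tag{4}
$$

Descending $\Psi_\tau$ solves the left child, then the right child, and then moves a register to $s_\tau$. The bounds satisfy $\overline\Psi_j=2\overline\Psi_{j-1}+4\cdot2^j$, so $\overline\Psi_j=(4j+1)2^j$.

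Let $\chi(t)=t^2-2S(|t|/2)$. It vanishes on $[-1,1]$, is nondecreasing in $|t|$, and equals $t^2-2$ for $|t|\ge2$. The potential is

$$\Phi(z)=\Psi_\star+\sum_j\ \sum_{\text{coordinates }t\text{ of level }j}2^j\chi(t).$$

**Lemma 3.4.** If $r_\star\ge\theta$, then for some register, of level $j$ say, the gradient of $\Phi$ in that register has norm at least $2^j/P$.

*Proof.* Walk down the formula for $\Psi_\star$. At $\mathrm{If}(r;F,F')$, enter $F$ if $r>2\theta$, enter $F'$ if $r<\theta$, and otherwise stop. The walk ends at a conditional with $r\in[\theta,2\theta]$ or at a term $U_j(r)$. In the second case $r\ge\theta$, since either $r=r_\star$ or the term lies in the first branch of a conditional on the same $r$.

Write this last $r$ as $\|\zeta-s\|^2$, where $\zeta$ is a register of level $j$. Near $z$, the function $\Psi_\star$ is the sum of a constant, the first terms of the conditionals passed, and the final subformula. These involve $\zeta$ only through $r$, and they are nondecreasing in $r$. The terms $\chi$ are also nondecreasing in the direction $\zeta-s$, because $s$ is a sign vector.

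If $r\le16m$, the final subformula has derivative at least $2^j\theta/(256m^2)$ in $r$, and $\|\nabla_\zeta r\|\ge2\sqrt\theta$.

If $r>16m$, we use $\chi'(t)(t-s_i)\ge(t-s_i)^2$ for $|t|\ge2$. This gives $\langle\nabla_\zeta\Phi,\zeta-s\rangle\ge2^j(r-9m)\ge2^jr/3$. ∎

#### 3.3.3 Evaluating the Potential by a Network

A *network* is an acyclic circuit whose gates apply $S$ to affine functions of the inputs and earlier gates. Its outputs are affine functions of the inputs and gates. It is *small* if it has at most $kP$ inputs, gates and outputs, depth at most $P$, and moderate coefficients.

Networks perform the following operations exactly.

- **Products.** We have $t^2=2A^2\big(S(t/(2A))+S(-t/(2A))\big)$ for $|t|\le A$. Products of bounded numbers follow by polarization.
- **Clipping.** The function $S(t)+S(t-\frac12)$ is monotone, bounded, and affine on $[\frac12,1]$. Rescaled, it is the identity on any given interval. The nonlinear expressions below are constant in each coordinate outside $[-P,P]$, so their inputs may be clipped first.
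- **Boolean operations.** On $0/1$ values, AND is $S(t+t'-1)$. The parity of $kP$ bits costs only $P$ gates: form their sum $t$, and repeat $t\leftarrow t-2^iS(t-2^i+1)$ for decreasing $i\ge1$.

Let $\mathrm{rd}(t)=2S(t+\frac12)-1$, applied entrywise, and let

$$\mathrm{dist}(\zeta)=\tfrac12\sum_i\big(S(|\zeta_i-1|)+S(|\zeta_i+1|)-1\big).$$

If either $\mathrm{dist}(\zeta)$ or the squared distance from $\zeta$ to the nearest sign vector is below $1/4$, the two are equal, and $\mathrm{rd}(\zeta)$ is that sign vector.

For each $j<J$ and $\iota\in\{0,1\}$ there is a *head* $h=(j,\iota)$. Its *address* $a_h(z)\in[-1,1]^m$ lists $\mathrm{rd}(z_{j,\iota})$, then $2\iota-1$, then the first entries of $\mathrm{rd}(z_{j+1,*}),\dots,\mathrm{rd}(z_{J-1,*})$. A Boolean address specifies a node of height $j$ and a cell of its table. Define

$$g_h=\prod_\zeta\big(1-S_4(\mathrm{dist}\,\zeta)\big),\qquad g_h'=\prod_\zeta\big(1-S_3(\mathrm{dist}\,\zeta)\big),$$

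where $\zeta$ runs over the registers used in the address. If $g_h>0$, the address is Boolean and locally constant. If $g_h<1$, then $g_h'$ vanishes nearby. Let $b_h(z)$ be $g_h'(z)$ times the content of the addressed cell.

**Lemma 3.5.** There is a function $\hat\Phi(z,b)\ge0$, independent of the instance and defined for $b$ with entries in $[-1,1]$, such that

$$\hat\Phi(z,b(z))=\Phi(z),\qquad\|\nabla_{b_h}\hat\Phi\|\le P2^j\quad\text{for }h=(j,\iota).$$

Apart from the terms $2^jt^2$ coming from $\chi$, it is computed by a small network.

*Proof.* Define one formula $\hat\Psi_{j,\iota}$ for each height and side by (4), with the following substitutions.

- The current name is read from $\mathrm{rd}(z_{j,*})$, or is all ones at the root. It is also the name $\hat a_0$ of the left child.
- The name $\hat a_1$ of the right child is the sibling field of $b_{j-1,0}$. The names $\hat a_0,\hat a_1$ are used in $r^*_{\tau0},r^*_{\tau1}$.
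- The location $s_\tau$ is the product of the share fields of $b_{j-1,0}$ and $b_{j-1,1}$.
- In the conditional on the child of side $\iota'$, the distance $r_{\tau\iota'}$ is replaced by
$$\mathrm{dist}(z_{j-1,\iota'})+1-S\big(\mathrm{flag}+\langle\mathrm{name},\hat a_{\iota'}\rangle-w\big),$$
where the flag and name are read from $b_{j-1,\iota'}$.

Let $\hat\Phi$ be $\hat\Psi_{J,0}$ plus the terms $\chi$. There are only $O(J)$ distinct subformulas, so the network is small.

The record $b_{j,\iota}$ enters directly only the formulas $\hat\Psi_{j+1,\cdot}$, whose parts are bounded by $P2^j$. Each higher formula depends on the two formulas below it with nonnegative weights of sum at most one. This proves the gradient bound.

Now take $b=b(z)$. We show by induction on $j$ that $\hat\Psi_{j,\iota}=\Psi_\tau$ for a relevant task $\tau$ of height $j$ and side $\iota$, provided $r^*<2\theta$ for all non-root tasks on the path from $\star$ to $\tau$. For leaves this holds because location equals name.

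For an inner task, the two heads of level $j-1$ address the tables of its children. Suppose $\hat a_{\iota'}$ is correct.

- If $\mathrm{dist}(z_{j-1,\iota'})\le3\theta$, the cell is read exactly. The substituted distance then equals $r_{\tau\iota'}$, or both are at least $1$.
- Otherwise both distances exceed $3\theta$.

In each case the conditional is unchanged.

The name $\hat a_0$ is correct. The name $\hat a_1$ matters only if $r_{\tau0}<2\theta$, and the shares matter only if also $r_{\tau1}<2\theta$. In those cases the records read are the records of the children. A child's formula $\hat\Psi$ matters only if the child has $r^*<2\theta$, and then the induction hypothesis applies. Taking $\tau=\star$ proves the identity. ∎

#### 3.3.4 Storing the Tables in the Local Functions

Let $\kappa=\lfloor k/(8m)\rfloor$. Split every bit of the tables below the root between two clients as in Lemma 2.5. Each client then holds a message of at most $k/2$ bits per cell. An approximate stationary point reads vectors only approximately, so we encode these messages.

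There are constants $D$ and $\alpha\in(0,1)$ such that, for large $k$, a bipartite graph with the following properties exists [22, 23]. It has $k$ coordinates of degree $D$ and $k/2$ checks of degree $2D$. Every set $\mathcal A$ of at most $\alpha k$ coordinates has at least $\frac{23}{24}D|\mathcal A|$ neighbours.

A *codeword* is a vector $\mathbf c\in\{\pm1\}^k$ whose product over every check is $1$. Some fixed $k/2$ coordinates can be prescribed freely, and they carry the message. For two codewords, let $\mathrm{IP}(\mathbf c,\mathbf c')\in\{\pm1\}^{4m}$ be the blockwise inner products of their messages. Put $\varrho=\frac14\sqrt{\alpha/8}$ and

$$\beta(y)=1-S\big((\|y\|^2-\varrho^2)/(3\varrho^2)\big).$$

Thus $\beta(y)=1$ for $\|y\|\le\varrho$, and $\beta(y)=0$ for $\|y\|\ge2\varrho$.

**Lemma 3.6.** The terms of

$$\mathrm{Read}(y,y')=\sum_{\mathbf c,\mathbf c'}\beta(y-\mathbf c/\sqrt k)\,\beta(y'-\mathbf c'/\sqrt k)\,\mathrm{IP}(\mathbf c,\mathbf c')$$

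have disjoint supports. The function is $P$-Lipschitz, and a small network computes it on the whole space.

*Proof.* We use parallel expander decoding [22]. Start from $\hat{\mathbf c}=\mathrm{rd}(\sqrt k\,y)$, and repeat $O(\log k)$ times

$$\hat{\mathbf c}_i\leftarrow\mathrm{rd}\Big(\frac1D\sum_{\text{checks }C\ni i}\ \prod_{l\in C\setminus i}\hat{\mathbf c}_l\Big).$$

Suppose $\|y-\mathbf c/\sqrt k\|\le4\varrho$. Initially the set $\mathcal E=\{i:\hat{\mathbf c}_i\ne\mathbf c_i\}$ has size at most $\alpha k/2$. A coordinate can be wrong after an update only if more than $D/4$ of its checks contain another member of $\mathcal E$.

Assume $\mathcal E\ne\emptyset$ and that $\lceil|\mathcal E|/2\rceil$ such coordinates exist. Let $\mathcal A$ be their union with $\mathcal E$, so $|\mathcal A|\le\alpha k$. More than $D|\mathcal A|/12$ edges then lead from $\mathcal A$ to checks with at least two neighbours in $\mathcal A$. Expansion allows at most $2\cdot D|\mathcal A|/24$ such edges, a contradiction.

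So $|\mathcal E|$ at least halves in each update, and the decoder returns $\mathbf c$ exactly. In particular the balls of radius $4\varrho$ are disjoint, which gives the Lipschitz bound.

For arbitrary $y$, multiply $\beta(y-\hat{\mathbf c}/\sqrt k)$ by

$$S\Big(1-\sum_i(1-\hat{\mathbf c}_i^2)-\sum_C\big(1-\prod_{l\in C}\hat{\mathbf c}_l\big)\Big).$$

If this factor is positive, then $\mathbf c=\mathrm{sign}(\hat{\mathbf c})$ is a codeword and $\|\hat{\mathbf c}-\mathbf c\|<1$. If the first factor is positive too, then $\|y-\mathbf c/\sqrt k\|\le2\varrho+k^{-1/2}\le4\varrho$, so $\hat{\mathbf c}=\mathbf c$. The product therefore equals $\sum_{\mathbf c}\beta(y-\mathbf c/\sqrt k)$ everywhere.

Multiplying the two such products by a Boolean circuit for $\mathrm{IP}$ gives $\mathrm{Read}$. ∎

Next we randomize signs, using the standard construction of limited independence [24]. View an address $a$ as an element of $\mathbb F_{2^m}$. Each of the $k$ entries of $\mathrm{pad}(a)\in\{\pm1\}^k$ is the parity of its own public random subset of the bits of $(1,a,\dots,a^{2k-1})$. By the Vandermonde determinant, any $2k$ of the signs $\mathrm{pad}(a)_l$ are independent and uniform. A small network computes $\mathrm{pad}$.

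Let $\mathbf c^i_{j,a}$ be the codeword of client $i$ for the cell with height $j$ and address $a$. Define the unit vector

$$T^i_j(a)=\mathrm{pad}(a)\odot\mathbf c^i_{j,a}/\sqrt k.$$

Split $a$, in order, into digits $a^1,\dots,a^{p-1}$ of $\log_2k$ bits and a remainder $a^p$, which may be empty. Define $p$-linear forms on $\mathbb R^k$ by

$$T^i_{j,a^p}[y,e_{a^1},\dots,e_{a^{p-1}}]=\langle y,T^i_j(a)\rangle.$$

**Lemma 3.7.** For any fixed codewords, with probability at least $0.99$ over the pad, all these forms have norm $O(1)$.

*Proof.* At fixed unit vectors, a form is a sum of $2k$-wise independent signs whose squared coefficients sum to $1/k$. Its $2k$-th moment is at most $(2k-1)!!/k^k\le1$. So its absolute value exceeds $t$ with probability at most $t^{-2k}$.

There are at most $2J2^m\le2^k$ forms. The norm of each is at most twice its maximum over a product of $\frac1{2p}$-nets, which has at most $(1+4p)^{pk}$ points. A union bound with a large constant $t$ finishes the proof. ∎

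Assume this event. Let $\mathrm{sat}$ be a smooth, radial, bounded, $1$-Lipschitz map that is the identity on the ball of radius $2$. Let $\omega$ be a smooth radial bump with $\omega(0)=1$, supported in the ball of radius $1/2$. Both can be chosen with derivative bounds independent of the dimension. Then

$$\bar\varphi^i_j(X_0,\dots,X_p)=\sum_{a^p}\omega(X_p-a^p)\,T^i_{j,a^p}[\mathrm{sat}X_0,\dots,\mathrm{sat}X_{p-1}]$$

has derivatives of norm $O(1)$ up to order $p+1$, because the bumps have disjoint supports.

We now choose the length scales. Put

$$\mu_q=\max\{1,k^{q-1}/W\},\qquad\lambda_j=\lambda2^j,\qquad\rho_j=\max\{\lambda_j,\mu\},$$

where $\lambda$ is a sufficiently large power of $\Lambda$. We take $\mu=\mu_p$, except that any moderate $\mu\ge\mu_p$ is allowed when $a^p$ is empty. Note that $\mu_1=1$.

For each head $h=(j,\iota)$ and $i\in\{1,2\}$, introduce a variable $y_{h,i}\in\mathbb R^k$. Write $u=(z,y)$ and $a=a_h(z)$, and define

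$$X_{h,i}(u)=\big(\lambda_jy_{h,i},\ g_he_{a^1},\ \mu_2e_{a^2},\ \dots,\ \mu_{p-1}e_{a^{p-1}},\ \rho_ja^p\big).$$

Here $e_{a^q}$ is extended to non-Boolean digits by the entries $S(\langle l,a^q\rangle-\log_2k+1)$, for $l\in\{\pm1\}^{\log_2k}$. At most one entry is nonzero, so this map is $P$-Lipschitz and has norm at most one.

Let $X$ collect all these blocks, and let $Z$ be a free variable of the same shape. The private function of client $i$ is

$$\varphi^i(Z)=-\sum_h\frac{\rho_j^p}{\mu_1\cdots\mu_{p-1}}\,\bar\varphi^i_j(Z_{h,i}/\rho_j).$$

Its values and its derivatives up to order $p+1$ have moderate bounds, and

$$\|\nabla^{p+1}\varphi^i\|\le P/(\mu_1\cdots\mu_{p-1}\mu).\tag{5}$$

At $Z=X(u)$, the term of head $h$ equals $-g_h\langle\rho_j\,\mathrm{sat}(\lambda_jy_{h,i}/\rho_j),T^i_j(a_h)\rangle$.

The public function is

$$\psi(u)=\hat\Phi(z,\hat b)+\sum_{h,i}\frac{\lambda_j}2\big(\|y_{h,i}\|^2+g_h^2\big),$$

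where

$$\hat b_h=g_h'\,\mathrm{Read}\big(\mathrm{pad}(a_h)\odot y_{h,1},\ \mathrm{pad}(a_h)\odot y_{h,2}\big).$$

Put $G=\psi+(\varphi^1+\varphi^2)\circ X$. Since $\mathrm{sat}$ does not increase norms, $G\ge0$. Also $G(0)\le PM$.

**Lemma 3.8.** There is $\eta=1/P$ with the following property. If $\|\nabla G(u)-\partial X(u)^\top\xi\|\le\eta$ for some $\|\xi\|\le\eta$, then $\mathrm{sign}(z_{J,0})=s_\star$.

*Proof.* Consider the block $y=y_{h,i}$, and write $T=T^i_j(a_h)$, with $T=0$ if $g_h=0$. By Lemmas 3.5 and 3.6, the gradient of $\hat\Phi(z,\hat b)$ in $y$ is at most $P2^j$, with $P$ independent of $\lambda$. Dividing the hypothesis by $\lambda_j$ gives

$$\|y-g_h(\partial\,\mathrm{sat})^\top T\|\le2\eta+P/\lambda<\varrho.$$

Hence $\|y\|<2$, the map $\mathrm{sat}$ acts as the identity nearby, and $\|y-g_hT\|<\varrho$.

If $g_h=1$, the cell is therefore read exactly near $u$. If $g_h<1$, then $g_h'=0$ near $u$. In both cases $\hat b_h=b_h(z)$ near $u$. So, near $u$,

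$$G=\Phi(z)+\sum_{h,i}\frac{\lambda_j}2\|y_{h,i}-g_hT^i_j(a_h)\|^2.$$

Applying the hypothesis again gives $\|y_{h,i}-g_hT^i_j(a_h)\|\le2\eta$.

Now take a register $\zeta$ of level $j'$. It affects only heads with $j\le j'$, and only address positions up to $w+j'+1$. So it affects digit $q$ only if $k^{q-1}\le W2^{j'}$, in which case $\mu_q\le2^{j'}$. Consequently $\|\partial_\zeta X\|\le P\lambda2^{j'}$.

Since $\|\nabla g_h\|\le P$, the hypothesis gives $\|\nabla_\zeta\Phi\|\le P\lambda2^{j'}\eta$ for every register. For small enough $\eta$, Lemma 3.4 forces $r_\star<\theta$. ∎

#### 3.3.5 Replacing the Network by a Quartic Polynomial

Penalizing the squared residuals of multiplication gates can create approximate stationary points far from the correct computation. We avoid this with the complex gate $\gamma(t)=1/(1+\mathrm it)$. Its equation $(1+\mathrm it)v=1$ is quadratic, and the coefficient of $v$ always has modulus at least one.

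**Lemma 3.9.** Let $\psi(u)=\frac12u^\top\Sigma u+\psi_0(u)$, where $\Sigma\succeq I$ has moderate norm and a small network computes $(\psi_0,X)$. Let $A\ge1$ be moderate. Then there are:

- a quartic polynomial $Q$ with moderate coefficients, in at most $kP$ variables $x=(x',Z)$;
- a point $x_0$ of moderate norm;
- a linear map $x\mapsto u$.

They have the following property. Let $\varphi$ be any $C^2$ function with $|\varphi|,\|\nabla\varphi\|,\|\nabla^2\varphi\|\le A$. Put $F(x)=Q(x)+\varphi(Z)$ and $G=\psi+\varphi\circ X$. Then $F(x_0)-\inf F\le G(0)-\inf G+1$, and

$$\|\nabla F(x)\|\le1\quad\Longrightarrow\quad\|\nabla G(u)-\partial X(u)^\top\nabla_ZF(x)\|\le1/A.$$

*Proof.* *Step 1: changing the gates.* Taking real and imaginary parts, a $\gamma$-gate provides $1/(1+t^2)$ and $t/(1+t^2)$. We claim that for $Y\ge2$, some $O(\log Y)$ such gates with coefficients $Y^{O(1)}$ compute a function $\tilde S$ satisfying

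$$|\tilde S|,|\tilde S'|\le3\ \text{ on }\mathbb R,\qquad|\tilde S-S|+|\tilde S'-S'|\le1/Y\ \text{ on }[-Y,Y].$$

The $l$-th iterate of $t\mapsto2t/(1+t^2)$ is $s_l(t)=\tanh(2^l\operatorname{artanh}t)$ for $|t|<1$. Thus $t^2s_l(t)$ approximates $t|t|$ in $C^1[-\frac12,\frac12]$ with error $O(2^{-l})$. Also

$$S(t)=\tfrac12+t|t|-2(t-\tfrac12)|t-\tfrac12|+(t-1)|t-1|.$$

After rescaling, this approximates $S$ on any interval of length $Y^{O(1)}$ to any accuracy $Y^{-O(1)}$. It uses $O(\log Y)$ gates and $O(1)$ products. The products are approximated by polarization from $Y_1^2\big(1-1/(1+t^2/Y_1^2)\big)\approx t^2$, with $Y_1=Y^{O(1)}$.

Finally, precompose with $t/(1+t^2/Y_2^2)$, where $Y_2$ is a large constant times $Y^2$. This map is $1$-Lipschitz, has range in $[-Y_2,Y_2]$, and is $C^1$-close to the identity on $[-Y,Y]$. The claim follows.

Replace every gate by $\tilde S$, obtaining $\tilde\psi_0$, $\tilde X$ and the corresponding $\tilde G$. Induction on the depth gives a moderate $A_1$, *independent of $Y$*, with two properties for $Y\ge A_1$. The new outputs are globally $A_1$-Lipschitz. They are also within $A_1/Y$ of the old ones in $C^1$ on the ball $\|u\|\le Y/A_1$. Fix $Y$ to be a large constant times $A^2A_1^2$.

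*Step 2: the polynomial.* The new network has gates $v_l=\gamma(t_l)$, where $t_l$ is a real affine function of $u$ and the earlier gates. Its outputs are affine functions $\ell_0(u,v)$ and $\ell(u,v)$. Treat each $v_l\in\mathbb C=\mathbb R^2$ as a free variable, and define the residuals

$$\varepsilon_l=(1+\mathrm it_l)v_l-1,\qquad\varepsilon_*=Z-\ell(u,v).$$

Set

$$Q=\tfrac12u^\top\Sigma u+\ell_0(u,v)+\tfrac\Xi2\Big(\|\varepsilon_*\|^2+\sum_l|\varepsilon_l|^2\Big),\qquad x=(u/\Xi,\ v/\Xi,\ Z).$$

Let $x_0$ be the point with $u=0$ and zero residuals. Below, $A_2$ denotes moderate quantities independent of $\Xi$, and $\Xi$ is chosen moderate but much larger than all of them.

*Step 3: stationary points.* Suppose $\|\nabla F(x)\|\le1$. Then $\|\nabla_{u,v}F\|\le1/\Xi$, and $\xi=\nabla_ZF=\Xi\varepsilon_*+\nabla\varphi(Z)$ has norm at most one. So $\Xi\|\varepsilon_*\|\le A+1$.

The gradient $\nabla_{v_l}F$ equals $\Xi(1-\mathrm it_l)\varepsilon_l$ plus terms of norm at most

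$$A_2\Big(1+\Xi\|\varepsilon_*\|+\sum_{l'\text{ in later layers}}\Xi|\varepsilon_{l'}||v_{l'}|\Big).$$

We always have $|1-\mathrm it_l|\ge1$ and $|v_l|\le1+|\varepsilon_l|$. Backward induction over the at most $P$ layers gives $|\varepsilon_l|\le A_2/\Xi$ and $|v_l|\le2$ for all $l$. This argument needs no prior bound on $x$.

Hold the residuals fixed. The equations $v_l=(1+\varepsilon_l)\gamma(t_l)$ and $Z=\ell+\varepsilon_*$ then express $v$ and $Z$ as functions of $u$. Since $\gamma,\gamma',\gamma''$ are bounded, these functions are $A_2$-Lipschitz. They are globally within $A_2/\Xi$, in $C^1$, of their versions with zero residuals. The penalty is constant along them, so the chain rule gives

$$\|\nabla\tilde G(u)-\partial\tilde X(u)^\top\xi\|\le A_2/\Xi,\qquad F(x)\ge\tilde G(u)-A_2/\Xi.$$

The first inequality implies $\|u\|\le\|\Sigma u\|=O(AA_1)$, so $\|u\|\le Y/A_1$. We may therefore remove the tildes at a cost of $O(AA_1^2/Y)$. This proves the implication, and also $F(x)\ge G(u)-\frac12$.

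*Step 4: the gap.* The function $F$ is bounded below, because $\varphi$ is bounded, $\ell_0$ is affine and $|v_l|\le1+|\varepsilon_l|$. By Ekeland's principle it has a minimizing sequence whose gradients tend to zero. Step 3 then gives $\inf F\ge\inf G-\frac12$. Finally, $F(x_0)=\tilde G(0)\le G(0)+\frac12$. ∎

#### 3.3.6 The Lower Bound

Apply Lemma 3.9 to $\psi$ and $X$ from Section 3.3.4, with $A\ge1/\eta$ large enough for $\varphi=\varphi^1+\varphi^2$. We obtain

$$F=Q+\varphi^1+\varphi^2.$$

The polynomial $Q$ depends on the pad but not on the tables. The initial gap of $F$ is at most $PM$. By Lemma 3.8, every $\eta$-stationary point of $F$ reveals $s_\star$.

**Lemma 3.10.** Let $M$ exceed a large constant. Consider a public-coin two-party protocol with $R'$ messages and $B'$ bits, in which party $i$ knows $Q$ and $\varphi^i$. Suppose that, for every instance and every pad satisfying Lemma 3.7, one designated party finds an $\eta$-stationary point of $F$ with probability at least $0.6$. Then

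$$B'\ge kM/P\qquad\text{and}\qquad R'+B'/(kW)\ge M/P.$$

*Proof.* Draw the pad with public coins, and append a message containing the $m$-bit guess of $s_\star$. By Lemma 2.5, a query algorithm can sample this guess. It then probes the guessed cell of the root table.

The algorithm uses $R'+2$ rounds and $O(B'/\kappa+1)$ probes. It succeeds with probability at least $0.99\cdot0.6-2^{-\Omega(\kappa)}\ge1/2$. Lemma 3.3 gives both claims, since $\kappa\ge k/P$. ∎

**Theorem 3.11.** For every $p\ge4$ there is a constant $C$ such that the following holds. If $d\ge\Lambda^C$ and $\log\Gamma\ge\Lambda^C$, then every protocol of bandwidth $B$ needs at least

$$(c_p+\bar cN)/\Lambda^C$$

rounds to find an $\epsilon$-stationary point.

*Proof.* *Parameters.* Choose a power of two $k\ge d/P$ for which $F$ has at most $d$ variables. The remaining coordinates are unused. Let $W$ be the smallest power of two that is at least $\max\{2,B/k\}$, and put $\bar\mu=(\mu_1\cdots\mu_p)^{1/p}$.

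Since $p\ge4$, the derivative $\nabla^pQ$ is constant. By (5), when $\mu=\mu_p$ the value of $N$ for $F$ at accuracy $\eta$ is at most $P_0M/\bar\mu$, for some $P_0=\Lambda^{O(1)}$. Let $M$ be the largest power of two with

$$M\le\max\{\mu_p,\ \bar\mu N/P_0\}.$$

Then $m=O(\Lambda)$ and $WM\ge k^{p-1}$, as required. Directly from the definitions, $c_q\le P\max\{1,k/B\}\mu_q$. Hence

$$c_p+\bar cN\le P\max\{1,k/B\}\,M.\tag{6}$$

*Small $M$.* If $M$ is bounded by a constant, then $B>k$, since otherwise $M\ge k^{p-1}/2$. The theorem then only claims that one round is needed. This is true because, in normalized units, the admissible functions $4\|x\pm e_1/4\|^2$ have no common $1$-stationary point. So assume $M$ is large.

*Admissibility.* If $M\le\bar\mu N/P_0$, the instance has the required value of $N$ or less. Otherwise $M=\mu_p$, so $WM=k^{p-1}$ and $a^p$ is empty. We then take $\mu=\mu_p(P_0M)^p$, which makes that value at most one.

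In both cases, after rescaling and translation, $F$ satisfies the assumptions with the given $L$, $\Delta$ and $\epsilon$. Its normalized derivatives at $x_0$ are moderate, hence at most $\Gamma$.

*Simulation.* Give clients $i=1,2$ the functions $Q+n\varphi^i$, and give every other client $Q$. Two parties can simulate $R$ rounds by exchanging the replies of clients $1$ and $2$, since each can simulate the server and the other clients. This takes $2R$ messages and $2RB$ bits.

Lemma 3.10 and $B\le kW$ give $R\ge\max\{1,k/B\}M/P$. Together with (6), this proves the theorem. ∎

**Remark 3.12.** For $n=2$, each local function in the proof has an $O(L)$-Lipschitz $p$-th derivative. With two clients, assuming local smoothness therefore does not improve the complexity.

**Remark 3.13.** The condition $p\ge4$ was used only to absorb $Q$. Suppose the objective is $Q+f$ for a public quartic $Q$, where $\Delta$ bounds the gap of $Q+f$ and the other assumptions concern $f$. Theorem 3.11 then holds for every $p\ge2$. So does Theorem 3.2, after adding $Q$ to the model in step 3. For $p=2$ and $B=d$, the complexity of this class is $\tilde\Theta(d+\sqrt d\,N)$, which is the rate of C2EDEN.

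### 3.4 Total Communication and Decentralized Networks

Both corollaries assume the conditions of Theorem 3.11 on $p$, $d$ and $\Gamma$, possibly with a larger $C$. They also hold in the setting of Remark 3.13.

**Corollary 3.14.** Let the server contact clients adaptively over private channels, with no limit on the number of rounds. Count the bits in both directions, and take $B=1$ in $\Lambda$. The optimal worst-case total is

$$\tilde\Theta\big(n(d^p+d^{(p+1)/2}N)\big).$$

*Proof.* The upper bound is LADDER with $B=1$. Its broadcasts cost no more than its gradient messages, up to a constant factor.

For the lower bound we use symmetrization [25]. The functions $\varphi^i$ lie in a fixed finite-dimensional space. Give every client $Q$ plus a public mask from this space. The masks are jointly Gaussian on the subspace where their sum is zero. Add $n\varphi^1$ and $n\varphi^2$ to two distinct random clients $i$ and $i'$. The global function is still $F$.

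Changing $(i,i')$ shifts the Gaussian by a bounded vector within its subspace. For large variance, $(i,i')$ is therefore independent of the inputs up to total variation $0.01$. If the protocol uses $B_{\rm tot}$ bits, the channel of client $i$ carries at most $100B_{\rm tot}/n$ bits with probability at least $0.98$.

Let one party simulate client $i$, let the other simulate everything else, and abort when this budget is exceeded. Lemma 3.10 gives $B_{\rm tot}/n\ge kM/P$. Now use (6) with $B=1$. ∎

**Corollary 3.15.** Let the clients form a connected graph of bounded degree and diameter $D_0$. Each edge carries $B$ bits per time step, and a designated node gives the output. With $\mathcal T_q=D_0+d^q/B$, the optimal time is

$$\tilde\Theta\big(\mathcal T_p+(\mathcal T_1\cdots\mathcal T_p)^{1/p}N\big).$$

*Proof.* At bandwidth $D_0B$ we have $c_q=\Theta(\mathcal T_q/D_0)$. Run LADDER with these parameters, pipelining the broadcasts and modular sums along a breadth-first tree. An update of order $q$ takes $\tilde O(\mathcal T_q)$ steps. This gives the upper bound.

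For the lower bound, place the two private functions at nodes at distance $D_0$. Within a window of $D_0$ steps, the messages sent by one of these nodes cannot depend on those sent by the other in the same window. Two parties can thus simulate each window with two messages of $O(D_0B)$ bits. Apply Lemma 3.10 and (6) at bandwidth $D_0B$.

When $M$ is bounded, only $\Omega(D_0)$ steps are claimed. This follows by placing the two quadratics from the proof of Theorem 3.11, multiplied by $n$, at a node farthest from the output node. ∎

## 4 Conclusion

For smoothness of order $p\ge4$, under the conditions of Theorem 3.11, limited bandwidth multiplies the iteration count of tensor methods by the geometric mean of the times needed to send the derivatives of orders $1,\dots,p$. There is also an additive cost of sending one full tensor. Up to polylogarithmic factors, no compression scheme, local computation or randomization improves on refreshing each derivative at its own rate.

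Our lower bound does not cover $p=2,3$ without a regularizer, and its instances have large lower-order derivatives. It would be interesting to determine the trade-off when all lower-order derivatives are bounded, and when there are many clients whose functions are individually smooth.
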